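# CONVEX FUNCTIONS WHOSE EPI AND POINTWISE SECOND DERIVATIVES DIFFER SOMEWHERE ON EVERY FLAT

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Convex functions, second order epi derivatives, Dupin indicatrix, generalized second fundamental form, hyperplane sections, theorems of Sard type.

## 1. INTRODUCTION

There are two established ways of assigning curvature to the graph of a nonsmooth convex function $f$ on $\mathbb R^d$. The older one, studied by Busemann and Feller [1], restricts $f$ to lines and leads to the pointwise second derivative $q^\#$. The other leads to Rockafellar's second epi derivative $q$ (see [2, 3]). Noll [4] proved that $q$ governs both the Dupin indicatrix of Hiriart-Urruty and Seeger [5] and the limit

$$\lim_{\varepsilon\to0^+}\frac{\partial_\varepsilon f(x)-y^*}{\sqrt{2\varepsilon}},\qquad y^*\in\partial f(x).\tag{1.1}$$

He also gave a convex function of two variables, differentiable at the origin, for which $q$ and $q^\#$ at the origin are two different quadratic forms on the same line [4, example 5.3]. He regarded such a *gap* as a pathological case.

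One might hope that gaps disappear when the line is put in general position. There is evidence for this. Gaps arise easily at curved kinks, but the theorem of Ewald, Larman and Rogers [6], applied to the graph of $f^*$, shows that almost no hyperplane is tangent to a kink. Also, if $f^*$ is of class $C^\infty$, Sard's theorem applied to its directional derivatives shows that almost no hyperplane carries a gap.

We show that the hope is unfounded. For every $d\ge2$ there is a $C^1$ convex function on $\mathbb R^d$ which has a Dupin indicatrix everywhere, and such that *every line* contains a point where $q$ and $q^\#$ are different quadratic forms on that line. Their two positive values may be prescribed, subject to $q<q^\#$.

Something of a Sard theorem survives, however, and it concerns the rank $r$ of the form $q^\#-q$. We prove that a convex function on $\mathbb R^d$ can have a gap of rank $r\geq 1$ on every hyperplane if and only if

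$$r\le\max\{1,d-3\}.\tag{1.2}$$

For larger $r$, almost no hyperplane of any fixed direction carries such a gap. More generally, we obtain gaps of rank $r\le k$ on every $k$-dimensional affine subspace whenever $r\le\max\{d-k,d-3\}$. This decides all cases except $r=k=d-2\ge3$, which we leave open.

The closest earlier results known to us are the examples at a single point in [3, 4]. Conditions which tie $q$ to derivatives along lines or parabolas are studied in [5, 7, 8], and the dual question of the smoothness of shadows in [9]. For refinements of [6], which are of first order, see [10]. Our examples are in the tradition of Whitney's counterexample [11] to a $C^1$ Sard theorem. One ingredient is a $C^1$ function whose tangent planes fill an open set. For two variables such a function is due to Buczolich [12], and we prove the variant we need.

## 2. SECOND EPI DERIVATIVES ALONG FLATS

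Let $f:\mathbb R^d\to\mathbb R$ be convex and $y^*\in\partial f(x)$. Following [4], put

$$\Delta_t(h)=\frac{f(x+th)-f(x)-t\langle y^*,h\rangle}{t^2},\qquad t>0.$$

The pointwise limit of $\Delta_t$ as $t\to0^+$, if it exists with values in $[0,\infty]$, is denoted by $q^\#$. The second epi derivative $q$ is defined by the following conditions, required for all $h$ and all sequences $t_i\to0^+$:

(α) $\Delta_{t_i}(h_i)\to q(h)$ for some sequence $h_i\to h$;

(β) $\liminf\Delta_{t_i}(h_i)\ge q(h)$ for every sequence $h_i\to h$.

Thus $q\le q^\#$ when both exist. If they are quadratic forms on a subspace and $+\infty$ elsewhere, they are also written $II$ and $II^\#$. A *$k$-flat* is an affine subspace of dimension $k$.

*Definition 2.1.* Let $L$ be a flat. A point $x\in L$ is a *gap point of rank $r\ge1$ on $L$* if, for some $y^*\in\partial f(x)$, the forms $II$ and $II^\#$ exist, both have domain $V=L-x$, and $II^\#-II$ has rank $r$ on $V$. We then say that $L$ *carries a gap of rank $r$*.

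*Remark.* Pointwise convergence of convex functions to a finite limit is locally uniform. So at a gap point $f|_L$ has an ordinary second order Taylor expansion, with quadratic term $II^\#$. A gap means that taking the second epi derivative does not commute with restriction to $L$.

We use two known facts.

*Fact 1* (see [2] and [4, section 2]). The function $f$ has second epi derivative $q$ at $x$ relative to $y^*$ if and only if $f^*$ has second epi derivative $q^*$ at $y^*$ relative to $x$. In particular, if $f^*$ is of class $C^2$, then $q$ always exists and is the conjugate of $\frac12\langle\nabla^2f^*(y^*)\,\cdot,\cdot\rangle$.

*Fact 2* (see [4, sections 3 and 4]). The Dupin indicatrix Ind, that is, the Kuratowski limit of the sets $\{\Delta_t\le\frac12\}$, exists if and only if $q$ does. In that case $\mathrm{Ind}=\{q\le\frac12\}$, and the Kuratowski limit (1.1) exists and is the polar of Ind. If $f$ is differentiable at $x$ and $q^\#(h)$ exists, then by a result of Hiriart-Urruty the support functions of the sets in (1.1), evaluated at $h$, tend to $\sqrt{2q^\#(h)}$.

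## 3. THE RANK OF A GAP

Our first result is proved in Section 5.

**THEOREM 3.1.** Let $1\le r\le k\le d-1$ and $r\le\max\{d-k,d-3\}$. Then there is a convex $f:\mathbb R^d\to\mathbb R$ such that on every $k$-flat there is a gap point of rank $r$ at which $f$ is differentiable.

Suppose moreover that $r\le d-k$, and let $Q\le Q^\#$ be positive definite quadratic forms on $\mathbb R^k$ whose difference has rank $r$. Then $f$ may be chosen strongly convex and of class $C^1$, with $f^*$ of class $C^2$, and such that at these points the pair $(II,II^\#)$ is isometric to $(Q,Q^\#)$.

For hyperplanes the restriction on $r$ cannot be relaxed.

**THEOREM 3.2.** Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $\nu$ be a unit vector. Denote by $Z_r$ the set of $c\in\mathbb R$ for which the hyperplane $\{x:\langle x,\nu\rangle=c\}$ carries a gap of rank $r$. If $d\ge3$, then $Z_{d-1}$ is countable. If $d\ge4$, then $Z_{d-2}$ has Lebesgue measure zero.

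*Proof.* (1) Let $r\in\{d-2,d-1\}$, $r\ge2$. Use coordinates $(u,v)\in V\times\mathbb R$, where $V=\nu^\perp$. Adding $v^2$ to $f$ changes neither the gap points in question nor their forms. We may therefore assume that $v\mapsto f(u,v)-pv$ has a unique minimizer $\psi(u,p)$, which is continuous in $(u,p)$ and nondecreasing in $p$. Let $K(u,p)$ be the minimum value. Then

$$f(u,c)-pc-K(u,p)\ge0,\quad\text{with equality if and only if }\psi(u,p)=c.\tag{3.1}$$

Let $(a,c)$ be a gap point of rank $r$ on $V\times\{c\}$, with subgradient $(\xi,p)$. Then $\psi(a,p)=c$. We claim that, as $h\to0$ in $V$,

$$\begin{aligned}
f(a+h,c)&=f(a,c)+\langle\xi,h\rangle+II^\#(h)+o(|h|^2),\\
K(a+h,p)&=K(a,p)+\langle\xi,h\rangle+II(h)+o(|h|^2),\\
\psi(a+h,p)&=c+o(|h|).
\end{aligned}\tag{3.2}$$

The first line was noted in Section 2. For the others, let $t_i\to0^+$ and $h_i\to h$ in $V$, and let $s_i$ minimize $\Delta_{t_i}(h_i,\cdot)$. We must show that $s_i\to0$ and $\Delta_{t_i}(h_i,s_i)\to II(h)$.

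Apply (α) at the vertices of a simplex in $V$ having $h$ in its interior. Using convexity and then shrinking the simplex, we obtain $\limsup\Delta_{t_i}(h_i,s_i)\le II(h)$. If $|s_i|\ge\delta>0$ along a subsequence, then $\Delta_{t_i}$ stays bounded at the points $\delta(h_i,s_i)/|s_i|$. These have a cluster point outside $V$, contrary to (β). So $s_i\to0$, and (β) gives the remaining inequality.

(2) By (3.2), the left side of (3.1) at $u=a+h$ equals $(II^\#-II)(h)+o(|h|^2)$. Hence, for each $\delta>0$ and all sufficiently small $t$, we have $\psi(a+h,p)\ne c$ on the set

$$\{h:0<|h|\le t,\ (II^\#-II)(h)\ge\delta|h|^2\}.$$

For small $\delta$ this set is connected. Indeed, shrinking the component of $h$ in the kernel of $II^\#-II$ deforms it into a punctured ball of dimension $r\ge2$. So $\psi(a+h,p)-c$ has one sign there, and this sign does not depend on $\delta$. By the symmetry $v\mapsto-v$ it suffices to treat the gap points such that, for every $\delta>0$,

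$$\psi(a+h,p)<c\quad\text{for all small }h\ne0\text{ with }(II^\#-II)(h)\ge\delta|h|^2.\tag{3.3}$$

We divide the corresponding triples $(a,c,p)$ into countably many classes, as in the classical theory of contingents [13]. Fix a countable dense family of pairs $(Q,\gamma)$ of quadratic forms on $V$, with $\gamma\ge0$ of rank $r$. For each pair let $\Pi$ be the orthogonal projection onto $(\ker\gamma)^\perp$, and fix a unit vector $e$ in its range. Let $\sigma>0$ be the best constant in $\gamma(h)\ge\sigma|\Pi h|^2$, and put $\eta=10^{-4}\sigma$.

Given a triple, choose $(Q,\gamma)$ so that $|II-Q|<\eta$ and $|II^\#-Q-\gamma|<\eta$ on the unit sphere. By (3.2) and (3.3) there is a rational $t>0$ such that, for $|h|\le2t$,

$$\begin{aligned}
|f(a+h,c)-f(a,c)-\langle\xi,h\rangle-Q(h)-\gamma(h)|&\le\eta|h|^2,\\
|K(a+h,p)-K(a,p)-\langle\xi,h\rangle-Q(h)|&\le\eta|h|^2,
\end{aligned}\tag{3.4}$$

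$$\psi(a+h,p)<c\quad\text{if }|\Pi h|>|h|/2.\tag{3.5}$$

Finally choose a rational number $b$ and a rational ball $U\ni a$ of diameter at most $t$ such that

$$\psi(u\pm te,p)<b<c\qquad(u\in U).\tag{3.6}$$

A class consists of the triples with the same data $Q,\gamma,t,b,U$.

(3) Let $(a,c,p)$ and $(a',c',p')$ belong to one class, with $c\le c'$. Put

$$T=|a-a'|,\qquad S=\{u:\psi(u,p')=c\}.$$

By (3.1), $S$ is the zero set of the nonnegative function $\Gamma(u)=f(u,c)-p'c-K(u,p')$.

Suppose that $u_1,u_2\in S$ lie within distance $R\le2t$ of both $a$ and $a'$. Apply the first line of (3.4) to the first triple and the second line to the second triple. It follows that on $[u_1,u_2]$ the function $\Gamma-\gamma$ differs from an affine function by at most $2\eta R^2$. Hence

$$0\ge\Gamma(u_1)+\Gamma(u_2)-2\Gamma\Big(\frac{u_1+u_2}2\Big)\ge\tfrac12\gamma(u_1-u_2)-8\eta R^2,$$

and so

$$|\Pi(u_1-u_2)|\le R/25.\tag{3.7}$$

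Now let $u_0\in\{a,a'\}$ satisfy $\psi(u_0,p')\ge c$. By (3.6), $\psi(u_0\pm te,p')<b<c$. So $S$ contains points $u_0+s_+e$ and $u_0-s_-e$ with $0\le s_\pm\le t$. Writing $s=\max\{s_+,s_-\}$, we get $s\le(T+s)/25$ from (3.7). Thus

$$\operatorname{dist}(u_0,S)\le T/24.\tag{3.8}$$

This always applies to $u_0=a'$, and yields

$$0\le c'-c\le\sup_{|h|\le T/24}|\psi(a'+h,p')-c'|.\tag{3.9}$$

We also claim that

$$|\Pi(a-a')|\le T/2.\tag{3.10}$$

Otherwise (3.5) gives $\psi(a',p)<c\le\psi(a',p')$, so that $p<p'$. Then $\psi(a,p')\ge\psi(a,p)=c$, and (3.8) applies to $a$ as well. Choose $u_1,u_2\in S$ within $T/24$ of $a$ and $a'$, respectively. Then (3.7), with $R=25T/24$, gives $|\Pi(a-a')|\le3T/24$, a contradiction.

(4) If $r=d-1$, then $\Pi$ is the identity. So (3.10) gives $T=0$, and (3.9) gives $c=c'$. Each class contributes at most one value, and $Z_{d-1}$ is countable.

Let $r=d-2$, and let $s$ be the coordinate of $a$ along the line $\ker\gamma$. Within a class we have $T\le2|s-s'|$ by (3.10). By (3.9) and (3.2), $c$ is therefore a function of $s$, defined on a subset $E$ of an interval of length $t$, and

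$$c(s)\ge c(s')-o(|s-s'|)\qquad(s\to s',\ s\in E)$$

for each $s'\in E$. Fix $\delta>0$. Let $E_j$ be the set of $s'\in E$ such that $c(s)\ge c(s')-\delta|s-s'|$ for all $s\in E$ with $|s-s'|\le1/j$. Then $c$ is $\delta$-Lipschitz on every subset of $E_j$ of diameter at most $1/j$. So $c(E_j)$ has outer measure at most $\delta t$. Since $E_j$ increases to $E$, the same bound holds for $c(E)$. As $\delta$ is arbitrary, $c(E)$ is a null set. ■

*Remark 1.* The hypothesis $r\ge2$ served only to obtain the sign condition (3.3). In the plane, gap points satisfying (3.3) or its mirror image therefore occur on only countably many lines of each direction. The gap in [4, example 5.3] is of this kind, since that function is even in the tangential variable. To get a gap on every line in the plane, the curve of minimizers $\psi(\cdot,p)$ has to cross the line.

*Remark 2.* For $d\ge4$ the set $Z_{d-2}$ may contain any given compact null set (example 5.5).

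## 4. CONSEQUENCES

The two theorems give a complete answer for hyperplanes.

**PROPOSITION 4.1.** Let $1\le r\le d-1$. The following are equivalent:

(a) some convex function on $\mathbb R^d$ has a gap of rank $r$ on every hyperplane;

(b) some convex function on $\mathbb R^d$ has gaps of rank $r$ on a family of parallel hyperplanes of positive outer measure;

(c) $r\le\max\{1,d-3\}$.

*Proof.* Clearly (a) implies (b). If (c) fails, then $r\ge2$ and $r\ge d-2$, so (b) fails by theorem 3.2. Finally (c) implies (a) by theorem 3.1. ■

Our second consequence concerns the limit (1.1).

**PROPOSITION 4.2.** Let $d\ge2$ and $0<\alpha<\beta$. There is a strongly convex $C^1$ function on $\mathbb R^d$ for which the Dupin indicatrix and the limit (1.1) exist at every point, and which has the following property. Every line, with unit direction vector $h$, contains a point $x$ such that

$$\lim_{\varepsilon\to0^+}\frac{\partial_\varepsilon f(x)-\nabla f(x)}{\sqrt{2\varepsilon}}=\{y:|\langle y,h\rangle|\le\alpha\},$$

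whereas

$$\lim_{\varepsilon\to0^+}\ \max_{y\in\partial_\varepsilon f(x)}\frac{\langle y-\nabla f(x),h\rangle}{\sqrt{2\varepsilon}}=\beta.$$

*Proof.* Apply theorem 3.1 with $k=r=1$, $Q(u)=\alpha^2u^2/2$ and $Q^\#(u)=\beta^2u^2/2$. Then use facts 1 and 2. ■

*Remark.* The regularity condition of [5], which is (4.4) in [4], fails at each of these points. So it cannot be secured by choosing a line in general position, even if $f$ is $C^1$ and $f^*$ is $C^2$.

## 5. EXAMPLES

We use two mechanisms. The first starts from the quadratic form

$$Q(u)+|2^sw-Ju|^2,\tag{5.1}$$

where $J$ is linear. For every $s$, its minimum over $w$ is $Q(u)$ and its value at $w=0$ is $Q(u)+|Ju|^2$. Letting $s$ grow slowly as the scale decreases produces a gap whose rank is at most the dimension of $w$. The second mechanism (lemma 5.4) produces any rank from a single normal variable, but requires the flat to be tangent to a $C^1$ hypersurface.

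We begin with two tools. The first rests on random thinning in the manner of Matérn [14], the second on the usual logarithmic cut-off. We write $\mathbb B$ for the open unit ball.

**LEMMA 5.1.** Let $N$ be a Euclidean space. For $l=1,\dots,l_0$ let $\sigma_l:\Lambda_l\times[0,1]\to N$ be a Lipschitz family of curves, where $\Lambda_l$ is a compact subset of a Euclidean space and $\sigma_l(\lambda,0)\ne\sigma_l(\lambda,1)$ for all $\lambda$. Let $0<\kappa<1$. Then for all small $\rho>0$ there are disjoint finite sets $X_l\subset N$ such that:

(i) distinct points of $\bigcup X_l$ are at distance at least $\rho$;

(ii) each curve of the $l$th family passes within $\kappa\rho$ of a point of $X_l$, and each point of $X_l$ lies within $\kappa\rho$ of such a curve.

*Proof.* Take a cubic lattice with covering radius $\kappa\rho/2$. Colour its points independently and uniformly with the colours $0,\dots,l_0$. Put a point in $X_l$ if it has colour $l\ge1$ and all other lattice points within distance $\rho$ have colour $0$. This gives (i). A given lattice point belongs to $X_l$ with a probability $p_0>0$ independent of $\rho$.

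The end points of each curve are at distance at least some fixed $\delta>0$. So each curve contains $\lfloor\delta/(4\rho)\rfloor$ points at mutual distances at least $4\rho$. For the nearest lattice points, the events of belonging to $X_l$ are independent. Hence the curve stays farther than $\kappa\rho/2$ from $X_l$ with probability at most $(1-p_0)^{\lfloor\delta/(4\rho)\rfloor}$.

Each family has a $\kappa\rho/2$-net in the uniform metric whose cardinality is polynomial in $1/\rho$. For small $\rho$, some colouring therefore serves all curves of all the nets. Discarding superfluous points gives (ii). ■

**LEMMA 5.2.** Let $A,A'$ lie in one connected component of an open set $\mathcal A$ of symmetric matrices. Then there is $\chi\in C_c^\infty(\mathbb B)$ such that $A+\nabla^2\chi$ takes its values in $\mathcal A$ and equals $A'$ near $0$.

*Proof.* Choose a smooth path $D(s)$ with $A+D(s)\in\mathcal A$, with $D(s)=0$ for $s\le1$, and with $D(s)=A'-A$ for $s\ge2$. Put $\chi(z)=\frac12\langle D(-\varepsilon\log|z|)z,z\rangle$. Then $\nabla^2\chi(z)=D(-\varepsilon\log|z|)+O(\varepsilon)$ uniformly in $z$. So any small $\varepsilon>0$ will do. ■

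Put $m=d-k$. The $k$-flats near $\mathbb R^k\times\{0\}$ are

$$L_\lambda=\{(u,\Theta u+c):u\in\mathbb R^k\},\qquad\lambda=(\Theta,c)\in\mathbb R^{m\times k}\times\mathbb R^m.$$

Let $n=d$ or $n=d-1$, and write the points of $\mathbb R^n$ as $z=(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$. Let $W_\lambda\subset\mathbb R^n$ be the projection of the direction space of $L_\lambda$ to the first $n$ coordinates. For $\lambda$ near $0$ choose rotations $O_\lambda$ of $\mathbb R^n$, continuous in $\lambda$, with $O_0=I$ and $O_\lambda W_0=W_\lambda$.

**PROPOSITION 5.3.** Let $Q$ be a positive definite form on $\mathbb R^k$, and let $J:\mathbb R^k\to\mathbb R^{n-k}$ be linear. Let $N\subset\mathbb R^n$ be a subspace containing $W_0^\perp$, with $\dim N\ge m+1$. Then there exist

- a closed ball $\Lambda$ of positive radius about $\lambda=0$,
- a strongly convex $g\in C^1(\mathbb R^n)$ with $g^*\in C^2$ and $g=\frac12|\cdot|^2$ outside $\mathbb B$,
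- if $n=d-1$, a function $\varphi\in C^1(\mathbb R^n)$ vanishing outside $\mathbb B$,

such that for every $\lambda\in\Lambda$ some $a\in N\cap\overline{\mathbb B}$ has the following properties.

(i) The derivatives $q,q^\#$ of $g$ at $a$ exist and have domain $W_\lambda$. At $O_\lambda(u,0)$ their values are $Q(u)$ and $Q(u)+|Ju|^2$, respectively.

(ii) If $n=d$, then $a\in L_\lambda$. If $n=d-1$, then $L_\lambda$ passes through $(a,\varphi(a))$ and is tangent there to the graph of $\varphi$.

*Proof.* (1) Let $A_s$, $s\ge0$, be the Hessian of (5.1). The conjugate of (5.1) is

$$(\xi,\pi)\mapsto Q^*(\xi+2^{-s}J^T\pi)+4^{-s-1}|\pi|^2.$$

Hence $A_s^{-1}=B_\infty+O(2^{-s})$, where $B_\infty$ is the Hessian of $(\xi,\pi)\mapsto Q^*(\xi)$. Put $A_s(\lambda)=O_\lambda A_sO_\lambda^T$ and $B_\infty(\lambda)=O_\lambda B_\infty O_\lambda^T$. Let $P_\lambda$ be the orthogonal projection onto $W_\lambda$.

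Consider the following conditions on a symmetric matrix $A$ and a linear map $D:\mathbb R^n\to\mathbb R^m$:

$$(1-2^{-j-1})A_j(\lambda)<A<(1+2^{-j-1})A_j(\lambda),\tag{$a_j$}$$

$$D(N)=\mathbb R^m,\qquad\|DP_\lambda\|<2^{-j}.\tag{$b_j$}$$

Let $\mathcal A_j(\lambda)$ be the open set of positive definite $A$ with

$$\|P_\lambda(A-A_0(\lambda))P_\lambda\|<C2^{-j},\qquad\|A^{-1}-B_\infty(\lambda)\|<C2^{-j}.\tag{5.2}$$

We fix $C$, independent of $j$ and $\lambda$, so large that $\mathcal A_j(\lambda)$ contains all $A_s(\lambda)$ with $s\ge j$ and all $A$ satisfying $(a_j)$.

For $\phi\in C_c^\infty(\mathbb R^n)$ put

$$[\phi]_{z,\lambda}=\sup_{0\ne h\in W_\lambda}\frac{|\phi(z+h)-\phi(z)-\langle\nabla\phi(z),h\rangle|}{|h|^2}.$$

This is continuous in $(z,\lambda)$, because in polar coordinates the quotient extends continuously to $|h|=0$ and $|h|=\infty$.

(2) We construct smooth $g_j$ with positive definite Hessians, and smooth $\varphi_j$, such that $g_j-\frac12|\cdot|^2$ and $\varphi_j$ have compact support in $\mathbb B$. Define

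$$F_{\lambda,j}(z)=(w,\varphi_j(z))-\Theta u-c\in\mathbb R^m.$$

If $n=d$, the entry $\varphi_j$ is omitted and the vectors $b$ below are zero. In that case $DF_{\lambda,j}$ satisfies all the conditions $(b_i)$.

Call $(z,\lambda)$, with $z\in\mathbb B$, *$j$-admissible* if $\nabla^2g_i(z)$ and $DF_{\lambda,i}(z)$ satisfy $(a_i)$ and $(b_i)$ for all $i\le j$, and

$$[g_{i+1}-g_i]_{z,\lambda}<(C+1)2^{-i}\qquad(i<j).\tag{5.3}$$

This is an open condition. The induction hypothesis is:

$(*)$ for each $\lambda\in\Lambda$, the map $F_{\lambda,j}$ has a zero $z\in N$ with $(z,\lambda)$ $j$-admissible.

Fix $\zeta\in C_c^\infty(\mathbb B)$ equal to $1$ near $0$. Lemma 5.2, applied to the cone of positive definite matrices, gives $g_0$ with $\nabla^2g_0(0)=A_0$. If $n=d-1$, take $b\in N\cap W_0$ with $0<|b|<1$, and put $\varphi_0(z)=\langle b,z\rangle\zeta(z)$. Then $(0,0)$ is $0$-admissible and $F_{0,0}(0)=0$. The implicit function theorem gives $(*)$ for $j=0$ on a small closed ball $\Lambda$, which is now fixed.

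(3) Assume $(*)$ for $j$. Fix $\lambda_0\in\Lambda$ and a corresponding zero $z_0$. Join $A=\nabla^2g_j(z_0)$ to $A_j(\lambda_0)$ by a segment, and continue along $A_s(\lambda_0)$ to $A'=A_{j+1}(\lambda_0)$. This path lies in $\mathcal A_j(\lambda_0)$, so lemma 5.2 provides a function $\chi$. Choose $0<\beta<1$ so that $\nabla^2\chi$ is constant and $\zeta=1$ on $\beta\overline{\mathbb B}$.

Write $E_bh=(0,\dots,0,\langle b,h\rangle)\in\mathbb R^m$. There is $b$ with $|b|<2^{-j}$ such that $D=DF_{\lambda_0,j}(z_0)+E_b$ satisfies $(b_{j+1})$. Indeed, for $n=d-1$ the first $m-1$ rows vanish on $W_{\lambda_0}$ and are independent on $N$. First choose $b\in W_{\lambda_0}$ to cancel the last row on $W_{\lambda_0}$. Then perturb $b$ slightly to make all rows independent on $N$. Let $R:\mathbb R^m\to N$ be a right inverse of $D$.

By continuity there are an open ball $U\subset\mathbb B$ about $z_0$ and a compact neighbourhood $\Lambda'$ of $\lambda_0$ in $\Lambda$ such that, for $z\in U$ and $\lambda\in\Lambda'$:

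(A) $(z,\lambda)$ is $j$-admissible;

(B) $\nabla^2g_j(z)+\nabla^2\chi(y)\in\mathcal A_j(\lambda)$ for all $y\in\mathbb R^n$;

(C) $\nabla^2g_j(z)+\nabla^2\chi(0)$ satisfies $(a_{j+1})$, and $DF_{\lambda,j}(z)+E_b$ satisfies $(b_{j+1})$;

(D) $\|(DF_{\lambda,j}(z)+E_b)R-I\|\le\frac12$.

Since $\dim N\ge m+1$, the implicit function theorem gives, after shrinking $\Lambda'$, a smooth family of curves in $N\cap U\cap F_{\lambda,j}^{-1}(0)$, $\lambda\in\Lambda'$, each with distinct end points.

Cover $\Lambda$ by finitely many such sets $\Lambda_l$, with data $U_l,\chi_l,\beta_l,b_l,R_l$.

(4) Choose $0<\theta\le\frac14$ with $4\theta^2\max_l\|\chi_l\|_\infty<2^{-j}$. Let $C_j$ be a Lipschitz constant for all $F_{\lambda,j}$, $\lambda\in\Lambda$. Choose $0<\kappa<1$ with $2\|R_l\|C_j\kappa\le\beta_l\theta$ for all $l$. Apply lemma 5.1 in $N$ to our curves, with $\rho$ small. Put $\tau=\theta\rho$ and

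$$\begin{aligned}
g_{j+1}(z)&=g_j(z)+\sum_l\sum_{a\in X_l}\tau^2\chi_l\Big(\frac{z-a}\tau\Big),\\
\varphi_{j+1}(z)&=\varphi_j(z)+\sum_l\sum_{a\in X_l}\langle b_l,z-a\rangle\,\zeta\Big(\frac{z-a}\tau\Big).
\end{aligned}$$

The balls $a+\tau\mathbb B$ are disjoint, and for small $\rho$ each lies in its $U_l$. By (B) and (5.2), $\nabla^2g_{j+1}$ is positive definite and

$$\|(\nabla^2g_{j+1})^{-1}-(\nabla^2g_j)^{-1}\|_\infty\le2C2^{-j}.\tag{5.4}$$

For small $\rho$ we also have

$$\|g_{j+1}-g_j\|_{C^1}\le2^{-j},\qquad\|\varphi_{j+1}-\varphi_j\|_{C^1}\le C'2^{-j},\tag{5.5}$$

where $C'$ depends only on $\zeta$.

Let $\lambda\in\Lambda_l$. Some $a\in X_l$ lies within $\kappa\rho$ of a zero of $F_{\lambda,j}$. Hence

$$|F_{\lambda,j+1}(a)|=|F_{\lambda,j}(a)|\le C_j\kappa\rho.$$

By (D) and the choice of $\kappa$, the map $y\mapsto y-F_{\lambda,j+1}(a+R_ly)$ is a contraction of the ball $|y|\le2C_j\kappa\rho$ into itself. So $F_{\lambda,j+1}$ has a zero $z\in N$ with $|z-a|\le\beta_l\tau$.

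In view of (A) and (C), it remains to check (5.3) at $(z,\lambda)$ for $i=j$. By (B) and (5.2) we have $\|P_\lambda\nabla^2\chi_lP_\lambda\|\le2C2^{-j}$. Hence the summand centred at $a$ contributes at most $C2^{-j}$. The other summands have disjoint supports and vanish within distance $\rho/2$ of $z$. Together they contribute at most

$$\frac{\tau^2\max_l\|\chi_l\|_\infty}{(\rho/2)^2}<2^{-j}.$$

This proves $(*)$ for $j+1$.

(5) By (5.5), $g_j\to g$ and $\varphi_j\to\varphi$, uniformly together with their gradients. By (5.4), the matrices $B_j=(\nabla^2g_j)^{-1}$ converge uniformly to a bounded, uniformly continuous $B$. So $g$ and all $g_j$ are strongly convex with a common modulus, and consequently $\nabla g_j^*\to\nabla g^*$ uniformly. Then $\nabla^2g_j^*=B_j\circ\nabla g_j^*$ converges uniformly as well. Thus $g^*\in C^2$ and $\nabla^2g^*(\nabla g(z))=B(z)$.

Given $\lambda\in\Lambda$, let $a$ be a cluster point of the zeros supplied by $(*)$. Then $F_{\lambda,j}(a)\to0$. Each inequality in the definition of admissibility holds at $(a,\lambda)$ in its nonstrict form. In particular $DF_{\lambda,j}(a)P_\lambda\to0$, which proves (ii).

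By (5.2), $B(a)=B_\infty(\lambda)$. Fact 1 now gives the assertion about $q$, and (β) gives $q^\#=\infty$ outside $W_\lambda$. For $h\in W_\lambda$, (5.3) shows that the difference quotients $\Delta_t(h)$ of $g$ and of $g_j$ at $a$ differ by at most $2(C+1)2^{-j}|h|^2$, for all $t$. Letting $t\to0^+$ and then $j\to\infty$, we obtain $q^\#(h)=\frac12\langle A_0(\lambda)h,h\rangle$ from (5.2). This proves (i). ■

We turn to the second mechanism.

**LEMMA 5.4.** Let $g:\mathbb R^{d-1}\to\mathbb R$ be strongly convex, let $\varphi\in C^1(\mathbb R^{d-1})$ have a bounded, uniformly continuous gradient, and let $\Pi$ be an orthogonal projection of $\mathbb R^{d-1}$. Then there is a function $G$ of at most linear growth such that $f(z,v)=g(z)+G(z,v)$ is convex and has the following property.

Suppose that $\Pi a=0$, that $g$ is differentiable at $a$, and that its derivatives $q_g,q_g^\#$ at $a$ exist and have the same subspace $W$ as domain. Then $f$ is differentiable at $x=(a,\varphi(a))$. Its derivatives $q_f,q_f^\#$ at $x$ exist and have the domain

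$$V=\{\hat h=(h,\langle\nabla\varphi(a),h\rangle):h\in W\},$$

and

$$q_f(\hat h)=q_g(h),\qquad q_f^\#(\hat h)=q_g^\#(h)+|\Pi h|^2.$$

*Proof.* (1) Fix $\delta>0$ with $g-\delta|\cdot|^2$ convex. Let $\ell_b$ be the tangent affine function of $\varphi$ at $b$. Choose a bounded, concave, nondecreasing function $\omega$, positive on $(0,\infty)$ and with $\omega(0+)=0$, such that

$$|\varphi(z)-\ell_b(z)|\le|z-b|\,\omega(|z-b|).$$

Put $M(t)=\omega(t)^{-1/4}$. This function is nonincreasing and tends to $\infty$ as $t\to0$. The functions $tM(t)$ and $t\sqrt{M(t)}$ are nondecreasing and tend to $0$.

Concavity gives $\omega(st)^2\le\|\omega\|_\infty(1+s)\omega(t)$. Taking $s=\rho/t$, we find

$$2tM(t)\,\rho\,\omega(\rho)\le\varepsilon(t)(t^2+\rho^2)\qquad(t>0,\ \rho\ge0),\tag{5.6}$$

where $\varepsilon(t)$ is a constant multiple of $1/M(t)$. Fix $t_0$ with $M(t_0)\ge1$ and $\varepsilon(t_0)\le\min\{\delta,\frac14\}$. Define

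$$\mu_t(z,y)=\max\{M(t)y+|\Pi z|,\ -\sqrt{M(t)}\,y\},$$

$$G(z,v)=\sup_{0<t\le t_0,\ b\in\mathbb R^{d-1}}\big\{2t\,\mu_t(z,v-\ell_b(z))-t^2-\delta|z-b|^2\big\}.$$

The function $G+\delta|z|^2$ is a supremum of convex functions, so $f$ is convex.

Put $y=v-\varphi(z)$. Taking $b=z$ gives a lower bound for $G$. Since $\mu_t$ is $M(t)$-Lipschitz in its second variable, (5.6) gives an upper bound. Together they read

$$\sup_{0<t\le t_0}\{2t\mu_t(z,y)-t^2\}\le G(z,v)\le\sup_{0<t\le t_0}\{2t\mu_t(z,y)-(1-\varepsilon(t))t^2\}.\tag{5.7}$$

Thus $G$ is nonnegative and has at most linear growth.

(2) Let $\Pi a=0$ and $\rho=|z-a|$, so that $|\Pi z|\le\rho$. We draw four conclusions from (5.7), for $(z,v)$ near $x$.

First, at distance $s$ from $x$ we have $G\le\sup_t\{C\,tM(t)s-\frac34t^2\}$ for a constant $C$. This is $o(s)$ because $tM(t)\to0$. So $G(x)=0$ and $\nabla G(x)=0$.

Second, $\mu_t(z,y)\ge\sqrt{M(t)}\,|y|$. Taking $t=|y|$ gives, for $y\neq0$,

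$$G(z,v)\ge\big(2\sqrt{M(|y|)}-1\big)y^2.\tag{5.8}$$

Third, let $v=\ell_a(z)$. By (5.6), $2t\mu_t(z,y)$ differs from $2t|\Pi z|$ by at most $\varepsilon(t)(t^2+\rho^2)$. The terms on the right of (5.7) are then negative for $t\ge5\rho$, and at most $|\Pi z|^2+51\varepsilon(5\rho)\rho^2$ for $t\le5\rho$. On the left take $t=|\Pi z|$, or use $G\ge0$ if $\Pi z=0$. It follows that

$$G(z,\ell_a(z))=|\Pi z|^2+o(\rho^2).\tag{5.9}$$

Fourth, let $y=-\rho/M(3\rho)$, which is $o(\rho)$ and is read as $0$ when $\rho=0$. For $t\le3\rho$ the first entry in $\mu_t$ is nonpositive, and $2t\mu_t\le6\rho^2/\sqrt{M(3\rho)}$. For $t\ge3\rho$ we have $\mu_t\le\rho$, so the terms on the right of (5.7) are negative. Hence

$$G\big(z,\varphi(z)-\rho/M(3\rho)\big)=o(\rho^2).\tag{5.10}$$

(3) The second difference quotient of $f$ at $x$ is the sum of that of $g$ and of $t^{-2}G(x+t\,\cdot)$. Both summands are nonnegative. By (5.8), the second tends to $\infty$ along any sequence of directions converging to a direction not tangent to the graph of $\varphi$. Together with (β) for $g$, this proves (β) for the stated $q_f$. It also shows that both limits are $\infty$ outside $V$.

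On $V$, condition (α) follows by taking a sequence as in (α) for $g$ and lifting it to the surface in (5.10). The formula for $q_f^\#$ follows from (5.9). ■

*Proof of theorem 3.1.* (1) We first find a convex function $f_0$ with the required gap points on all flats near $L_0$.

If $r\le m$, choose $J:\mathbb R^k\to\mathbb R^m$ with $|Ju|^2=Q^\#(u)-Q(u)$. Apply proposition 5.3 with $n=d$ and $N=\mathbb R^d$, and put $f_0=g$.

If $r>m$, then $r\le d-3$. Take $n=d-1$. Let $\Pi$ be the projection onto the first $r-m+1$ coordinates, and let $N=\ker\Pi$. Then $N\supset W_0^\perp$ and

$$\dim N=d-2-r+m\ge m+1.$$

Let $Q(u)=|u|^2$ and $Ju=(u_{r-m+2},\dots,u_r)\in\mathbb R^{m-1}$, with $J=0$ if $m=1$. Apply proposition 5.3, and then lemma 5.4, to obtain $f_0$.

On each $L_\lambda$, $\lambda\in\Lambda$, there is now a point of differentiability of $f_0$ at which both forms exist, with the direction space of $L_\lambda$ as domain. In the coordinate $u$ their difference is

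$$|Ju|^2+|\Pi O_\lambda(u,0)|^2.$$

This is a sum of $r$ squares of linear forms, and these forms are independent for $\lambda=0$. So it has rank $r$ for all small $\lambda$.

In both cases $|f_0(x)|\le C_0(1+|x|^2)$ for some $C_0$, and the gap points found lie in a bounded set. In the second case, replace $f_0$ by $s^{-2}f_0(s\,\cdot)$ with $s$ large. Then in both cases there are $0<\kappa<1$ and a nonempty open set $\mathcal V$ of $k$-dimensional subspaces with the following property. Every flat with direction in $\mathcal V$ and distance at most $3\kappa$ from the origin has a gap point of the required kind in $\overline{\mathbb B}$.

(2) For $j=1,2,\dots$, the $k$-flats at distance at most $2j$ from the origin form a compact set. Each of them contains a segment in the shell $\{2j<|x|<2j+1\}$. Cover this set of flats by finitely many compact coordinate patches, on each of which the segment can be chosen smoothly and all directions lie in one rotated copy of $\mathcal V$. Apply lemma 5.1 to these segments, with $\rho<1$ so small that the selected points lie in the shell. Assign to each selected point the radius $\rho/3$ and the rotation belonging to its patch.

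Doing this for all $j$, we obtain a locally finite sequence of points $a_i$, $i\geq1$, with radii $\tau_i<1$ and rotations $R_i$, such that

$$|a_i-a_l|\ge3\max\{\tau_i,\tau_l\}\qquad(i\ne l).$$

For every $k$-flat there is an $i$ such that

$$f_i(x)=\tau_i^2f_0\big(R_i^{-1}(x-a_i)/\tau_i\big)$$

has a gap point of the required kind on that flat, inside the ball $D_i=a_i+\tau_i\overline{\mathbb B}$. Note that this rescaling preserves the pair $(II,II^\#)$ up to isometry.

(3) If $r\le m$, put

$$f(x)=\tfrac12|x|^2+\sum_i\big(f_i(x)-\tfrac12|x-a_i|^2\big).$$

Near $D_i$ this function differs from $f_i$ by an affine function, and outside the balls it equals $\frac12|x|^2$. Hence it is strongly convex and $C^1$. The inverse of its gradient is locally $C^1$, so $f^*\in C^2$. It has the required gap points.

If $r>m$, put

$$f(x)=\sup_i\Big\{|x|^2-|x-a_i|^2+\frac{f_i(x)}{10C_0}\Big\}.$$

Each term is convex, and its last summand is at most $(\tau_i^2+|x-a_i|^2)/10$ in absolute value. So the terms tend to $-\infty$ locally uniformly as $i\to\infty$, and $f$ is locally a finite maximum. On $D_i$ the $i$th term exceeds the $l$th, for $l\neq i$, by at least

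$$\Big(\frac13-\frac{2}{90}-\frac{17}{90}\Big)|a_i-a_l|^2>0.$$

Thus near $D_i$ the function $f$ is a positive multiple of $f_i$ plus an affine function. It therefore has the required gap points. ■

*Example 5.5.* Let $d\ge4$, and let $Z\subset\mathbb R$ be a nonempty compact null set. Choose $\delta_j\to0$ so fast that

$$p=1+\sum_j\big(1-\operatorname{dist}(\cdot,Z)/\delta_j\big)_+$$

is locally integrable. The function $p$ is continuous with values in $[1,\infty]$, is infinite exactly on $Z$, and equals $1$ outside a bounded set. Let $\phi$ be the inverse of a primitive of $p$. Then $\phi'=1/(p\circ\phi)$ is bounded and uniformly continuous, and every point of $Z$ is a critical value of $\phi$.

Apply lemma 5.4 with $g(z)=|z|^2$, with $\varphi(z)=\phi(z_{d-1})$, and with $\Pi$ the projection onto the first $d-2$ coordinates. The resulting convex function has a gap of rank $d-2$ on every hyperplane $\{v=c\}$ with $c\in Z$. So in theorem 3.2 the conclusion that $Z_{d-2}$ is null cannot be replaced by any bound below $1$ on its Hausdorff dimension.

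## REFERENCES

1. BUSEMANN H. & FELLER W., Krümmungseigenschaften konvexer Flächen, *Acta Math.* **66**, 1–47 (1936).
2. ROCKAFELLAR R. T., Generalized second derivatives of convex functions and saddle functions, *Trans. Am. Math. Soc.* **322**, 51–77 (1990).
3. NOLL D., Generalized second fundamental form for Lipschitzian hypersurfaces by way of second epi derivatives, *Can. Math. Bull.* **35**, 523–536 (1992).
4. NOLL D., Second order epi derivatives and the Dupin indicatrix for nonsmooth functions, *Nonlinear Analysis* **24**, 563–573 (1995).
5. HIRIART-URRUTY J.-B. & SEEGER A., The second-order subdifferential and the Dupin indicatrices of a non-differentiable convex function, *Proc. London Math. Soc.* **58**, 351–365 (1989).
6. EWALD G., LARMAN D. G. & ROGERS C. A., The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika* **17**, 1–20 (1970).
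7. SEEGER A., Second derivatives of a convex function and of its Legendre–Fenchel transformate, *SIAM J. Optim.* **2**, 405–424 (1992).
8. MOHAMMADI A., MORDUKHOVICH B. S. & SARABI M. E., Parabolic regularity in geometric variational analysis, *Trans. Am. Math. Soc.* **374**, 1711–1763 (2021).
9. KISELMAN C. O., How smooth is the shadow of a smooth convex body?, *J. London Math. Soc.* **33**, 101–109 (1986).
10. PAVLICA D. & ZAJÍČEK L., On the directions of segments and $r$-dimensional balls on a convex surface, *J. Convex Analysis* **14**, 149–167 (2007).
11. WHITNEY H., A function not constant on a connected set of critical points, *Duke Math. J.* **1**, 514–517 (1935).
12. BUCZOLICH Z., Functions of two variables with large tangent plane sets, *J. Math. Analysis Applic.* **220**, 562–570 (1998).
13. SAKS S., *Theory of the Integral*, 2nd edition. Warsaw (1937).
14. MATÉRN B., *Spatial Variation*, 2nd edition, Lecture Notes in Statistics, Vol. 36. Springer, Berlin (1986).
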